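# Sharp Limits of Prediction-Error Criteria in Approximate Functional Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Otto and Salish (2022) select the number of factors of a functional time series from a surface of in-sample prediction errors. We determine how many curves this requires in the worst case. We consider stationary Gaussian models with uniformly regular factor spectra and error covariances, loadings estimated from the lag-one autocovariance, and a fixed search grid that allows at least three factors. Let $\lambda$ be a lower bound on the nonzero squared singular values of that autocovariance. The BIC-type criterion needs $\exp\{\Theta(1/\lambda)\}$ observations, and the Hannan–Quinn-type criterion needs $\exp\exp\{\Theta(1/\lambda)\}$, because a weak factor can make them select too many factors. The penalty rate $T^{-1/2}$ lowers the requirement to $\Theta(\lambda^{-2})$. Our main result is that no rule based on the surface improves this order, including graphical rules and penalties calibrated from the surface. The curves themselves allow the order $1/\lambda$, which a modified criterion attains.

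*Keywords:* Curve data, information criterion, minimax lower bound, overselection, weak factors

*JEL Classification:* C32, C38, C52

## 1 Introduction

The number of factors is among the first quantities estimated in a factor analysis, and since Bai and Ng (2002) it has commonly been chosen by penalizing a measure of fit. For curve data, Bathia, Yao and Ziegelmann (2010) identify this number as the rank of an autocovariance operator. Otto and Salish (2022) add vector autoregressive (VAR) dynamics. For each $J$ and $m$, they fit a VAR($m$) to the first $J$ estimated scores and record the mean squared error (MSE) of the resulting curve predictions. They then read the number of factors $K$ from this *MSE surface*, either graphically or through a penalty $g_T$. Their Theorem 3 gives consistency at a fixed process when $g_T\to0$ and $Tg_T\to\infty$, and they propose penalties of BIC and Hannan–Quinn (HQC) type.

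A result for a fixed process does not distinguish among these penalties, nor does it say whether the surface retains the information about $K$ in the sample. We answer both questions for a class of stationary Gaussian models, with loadings estimated from the lag-one autocovariance $C_1$ and a fixed search grid allowing at least three factors. Suppose that the nonzero eigenvalues of $C_1C_1'$ are at least $\lambda$. As $\lambda\to0$, the following sample sizes are necessary and sufficient to keep the worst-case error probability at or below $1/4$.

| Method | Sample size |
|---|---|
| HQC | $\exp\exp\{\Theta(1/\lambda)\}$ |
| BIC | $\exp\{\Theta(1/\lambda)\}$ |
| Best function of the MSE surface | $\Theta(\lambda^{-2})$ |
| Best function of the curves | $\Theta(\lambda^{-1})$ |

The gaps are caused by a factor that is hard to predict but is a good predictor of another factor. Its loading has a squared estimation error of order $1/(T\lambda)$. The missing part of the loading lies in the span of the later, spurious eigenfunctions, so each of them improves the prediction by an amount of that order. A true additional factor may improve it by only $\lambda$. These quantities meet at $\lambda=T^{-1/2}$. At that scale we construct a two-factor and a three-factor model whose entire surfaces are arbitrarily close in total variation, although the curves separate the two models with probability tending to one.

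Several related phenomena are known. Groen and Kapetanios (2013) and Fosten (2017) show that estimation error in the regressors can invalidate standard penalties in factor-augmented regressions. Lam and Yao (2012) and Qiao et al. (2025) study eigenvalue ratios under weak factors, where a main concern is that factors are missed. Leeb and Pötscher (2005) stress that pointwise selection results can be poor guides at a given sample size. The random-walk form of our first limit law goes back to Shibata (1976) and Woodroofe (1982). The last row of the table is a benchmark that rests on the $O_P(T^{-1})$ rate for null eigenvalues in Bathia et al. (2010). To our knowledge, the first three rows are new.

Section 2 introduces the model class and the example. Section 3 states the results, and Section 4 concludes. Proofs are in the appendix.

We work in $H=L^2([0,1])$. A prime denotes the adjoint, so $f'g$ is an inner product and $fg'$ is a rank-one operator. We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_{\mathcal S}$ for the Hilbert–Schmidt norm, and $d_{TV}$ for the total variation distance between laws.

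## 2 The Model and a Weak-Factor Example

We observe $Y_1,\dots,Y_T$ from
$$
Y_t=\mu+\sum_{l=1}^K F_{l,t}\psi_l+\epsilon_t, \tag{1}
$$
where $\psi_1,\dots,\psi_K$ are orthonormal and span the factor space $H_F$. Let $C_k=E[(Y_t-\mu)(Y_{t-k}-\mu)']$, and let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $D=C_1C_1'$. This is the cumulative autocovariance operator with $q_0=1$, the choice made in the simulations and applications of Otto and Salish.

Fix search limits $N=K_{\max}\ge3$ and $\bar p=p_{\max}\ge1$, and a constant $L\ge N+4$. Constants below may depend on these three numbers. For $0<\lambda\le1/16$, let $\mathcal P(\lambda)$ be the class of processes satisfying the following assumption.

**Assumption 1.** The process (1) is stationary and Gaussian, $1\le K\le N$, and:

(a) $F_t$ is a centered stable VAR of order at most $\bar p$, and the eigenvalues of $\sum_k E[F_tF_{t-k}']e^{-ik\omega}$ lie in $[1/L,L]$ for all $\omega$;

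(b) the $\epsilon_t$ are centered, i.i.d., independent of the factors and take values in $H_F^\perp$; their covariance eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\dots$ satisfy $\sigma_N\ge1/L$ and $\sum_j\sigma_j\le L$;

(c) $\lambda_K\ge\lambda$.

Part (a) excludes near unit roots and factors of vanishing variance. Part (b) makes the overfitted regressions well conditioned. A small $\lambda$ therefore represents weak predictability alone.

Our main example is as follows. Put $n=N+3$, let $v_1,v_2,\dots$ be the Fourier basis, and identify the span of $v_1,\dots,v_n$ with $\mathbb R^n$. For $b=1/2$ and $0\le c<a\le1/4$, let
$$
Y_t=BY_{t-1}+e_t,\qquad B=b\,v_1v_2'+a\,v_2v_1'+c\,v_3v_3', \tag{2}
$$
with $e_t$ i.i.d. $\mathcal N(0,I_n-BB')$. Then $C_0=I_n$, $C_1=B$ and $D=\operatorname{diag}(b^2,a^2,c^2,0,\dots,0)$. The spectral eigenvalues in Assumption 1(a) lie in $[1/3,4]$.

If $c=0$, the process has $K=2$ and belongs to $\mathcal P(a^2)$. If $c>0$, it has $K=3$ and belongs to $\mathcal P(c^2)$. When $a$ is small, the second factor is barely predictable, but it predicts the first with coefficient $1/2$.

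**Remark 1.** Model (2) satisfies Assumptions 1–3 of Otto and Salish. Their selection theorem also requires a covariance operator of infinite rank. Our negative results remain true after adding $\varepsilon_T\sum_{j>n}j^{-2}z_{j,t}v_j$ to the examples, with independent standard normal $z_{j,t}$ and sufficiently small $\varepsilon_T>0$. See Appendix A.7.

## 3 Estimation of the Number of Factors

Let $\hat\mu$ be the sample mean, $\tilde Y_t=Y_t-\hat\mu$ and $\hat C_1=T^{-1}\sum_{t=2}^T\tilde Y_t\tilde Y_{t-1}'$. Let $\hat\psi_1,\hat\psi_2,\dots$ be the ordered eigenfunctions of $\hat D=\hat C_1\hat C_1'$, and put $W_J=(\hat\psi_1,\dots,\hat\psi_J)$. The MSE surface is the $N\times\bar p$ array
$$
S(J,m)=\min_{A_1,\dots,A_m\in\mathbb R^{J\times J}}\frac1{T-m}\sum_{t=m+1}^T\Big\|\tilde Y_t-\sum_{i=1}^mW_JA_iW_J'\tilde Y_{t-i}\Big\|^2 .
$$
For an estimator $\bar K$, define the worst-case error
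$$
\mathcal E_T(\bar K,\lambda)=\sup_{P\in\mathcal P(\lambda)}P(\bar K\ne K).
$$
Its *required sample size* $T^*(\lambda)$ is the least $T_0$ such that $\mathcal E_T(\bar K,\lambda)\le1/4$ for all $T\ge T_0$.

### 3.1 Penalized criteria

For a deterministic $g_T>0$, let $(\hat K,\hat p)$ minimize
$$
\mathrm{CR}(J,m)=\log S(J,m)+Jm\,g_T,\qquad 1\le J\le N,\quad 1\le m\le\bar p. \tag{3}
$$
The BIC and HQC of Otto and Salish use $g_T=\log T/T$ and $g_T=2\log\log T/T$. In the example, the limit law of $\hat K$ is explicit.

**Theorem 1.** *Consider (2) with $c=0$ and $a^2=\lambda_T$. Suppose that $\lambda_T\to0$, $T\lambda_T\to\infty$ and $T\lambda_Tg_T\to x\in[0,\infty)$. Then, with i.i.d. standard normal $\zeta_j$,*
$$
\hat K\ \xrightarrow{d}\ \operatorname*{argmax}_{2\le J\le N}\ \sum_{j=3}^J\{\zeta_j^2-(4n-1)x\}.
$$
*In particular, $P(\hat K=K_{\max})\to1$ if $x=0$.*

Thus BIC selects the largest permitted dimension throughout the range $1/T\ll\lambda_T\ll1/\log T$, although both loadings are consistently estimated there. For HQC, the range extends to $\lambda_T\ll1/\log\log T$. The next theorem identifies the penalties that work over the whole class.

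**Theorem 2.** *(a) There is a constant $c_0>0$, and for each $\alpha\in(0,1)$ a constant $C_\alpha$, such that $\mathcal E_T(\hat K,\lambda)\le\alpha$ whenever*
$$
\frac{C_\alpha}{T\lambda}\le g_T\le c_0\lambda .
$$

*(b) Let $\lambda_T\to0$ and $T\lambda_T\to\infty$. If $T\lambda_Tg_T\to0$ or $g_T/\lambda_T\to\infty$, then $\mathcal E_T(\hat K,\lambda_T)\to1$.*

*(c) As $\lambda\to0$, BIC has $\log T^*(\lambda)\asymp1/\lambda$, and HQC has $\log\log T^*(\lambda)\asymp1/\lambda$. The penalty $g_T=T^{-\beta}$, $0<\beta<1$, has*
$$
T^*(\lambda)\asymp\lambda^{-\max\{1/\beta,\,1/(1-\beta)\}}.
$$

### 3.2 Arbitrary rules based on the MSE surface

The interval in Theorem 2(a) is empty when $\sqrt T\lambda$ is small. One might hope to do better by using the shape of the surface, for instance by calibrating the penalty from its flat part. The following result rules this out.

**Proposition 1.** *Fix $\kappa>0$ and $\rho\in(0,1)$, and let $a^2=\kappa T^{-1/2}$. Let $S^{(0)}$ and $S^{(\rho)}$ be the surfaces generated by (2) with $c=0$ and $c=\rho a$. Then*
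$$
d(\kappa,\rho):=\limsup_{T\to\infty}d_{TV}(S^{(0)},S^{(\rho)})<1,\qquad \lim_{\rho\downarrow0}d(\kappa,\rho)=0 .
$$

A *surface rule* is any measurable, possibly randomized function of the array $S$. It may depend on $T$, $\lambda$ and $L$. This includes all penalized criteria of the form (3), any penalty estimated from the surface, and the graphical method of Otto and Salish.

**Theorem 3.** *(a) Surface rules with $\mathcal E_T(\bar K,\lambda_T)\to0$ exist if and only if $\sqrt T\lambda_T\to\infty$. Whenever they exist, (3) with $g_T=T^{-1/2}$ is one.*

*(b) If $\sqrt T\lambda_T\to0$, every sequence of surface rules has $\liminf_T\mathcal E_T(\bar K,\lambda_T)\ge1/2$. Hence the best order of $T^*(\lambda)$ among surface rules is $\lambda^{-2}$.*

The lower bounds hold even if it is known that the lag order is one and that $K\in\{2,3\}$.

### 3.3 A criterion with the optimal rate

Increasing $J$ in $S(J,m)$ adds both a response and a regressor. The number of factors is defined by the predictable responses, whereas the gains in Theorem 1 come from the regressors. We therefore hold the regressors fixed and define
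$$
\breve S(J)=\min_{A\in\mathbb R^{J\times N}}\frac1{T-1}\sum_{t=2}^T\|\tilde Y_t-W_JAW_N'\tilde Y_{t-1}\|^2,
\qquad
\breve K=\operatorname*{argmin}_{1\le J\le N}\{\log\breve S(J)+Jg_T\}.
$$

**Theorem 4.** *(a) If $T\lambda\le1/4$, every estimator based on $Y_1,\dots,Y_T$ has $\mathcal E_T(\bar K,\lambda)>1/4$.*

*(b) There is a constant $c_0>0$, and for each $\alpha\in(0,1)$ a constant $C_\alpha$, such that $\mathcal E_T(\breve K,\lambda)\le\alpha$ whenever $C_\alpha/T\le g_T\le c_0\lambda$.*

With $g_T=C_{1/4}/T$, the estimator $\breve K$ has $T^*(\lambda)\asymp1/\lambda$. Thresholding the eigenvalues of $\hat D$, as in Bathia et al. (2010), also attains this order if the threshold is a large multiple of $1/T$. Theorem 4 shows that a prediction-error criterion can match it.

### 3.4 Practical guidance

If the aim is to estimate $K$ from the original surface, $T^{-1/2}$ is the only power penalty with the optimal worst-case order. Alternatively, $\breve K$ with the BIC penalty needs only $O(\lambda^{-1}\log(1/\lambda))$ observations. Neither choice requires knowledge of $\lambda$. We have not calibrated the constants for small samples.

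If the aim is forecasting, the extra scores can be useful. In (2), put $\Pi_J=W_JW_J'$. On an independent copy of the process, the best one-lag predictor built from the first $J$ estimated scores has risk
$$
E\|e_t\|^2+\|B-\Pi_JB\Pi_J\|_{\mathcal S}^2 .
$$
The second term is exactly what drives Theorem 1. A large selected dimension may therefore reflect a real predictive gain without indicating many factors.

## 4 Conclusion

Over the Gaussian class considered here, selection of $K$ from the MSE surface can be made uniformly consistent precisely when $\lambda\gg T^{-1/2}$. BIC and HQC are exponentially and doubly exponentially far from this limit. Holding the regressors fixed extends the range to $\lambda\gg T^{-1}$.

The lower bounds also apply to joint selection of the dimension and the lag order, while the upper bounds concern the dimension only. We have not treated $q_0>1$.

## A Technical Appendix

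### A.1 Notations and Definitions

All limits are taken along sequences of models, and all arguments apply along subsequences of sample sizes. "With high probability" means with probability tending to one.

Put $\delta=T^{-1/2}$ and $\theta=(T\lambda)^{-1/2}\ge\delta$. Let $\mathbb A_m$ denote the average over $t=m+1,\dots,T$, and let $P_F$ be the projection on $H_F$. Write the singular value decomposition as $\hat C_1=\sum_j\hat s_j\hat\psi_j\hat\phi_j'$.

Given $(J,m)$, let $x_t$ stack $W_J'\tilde Y_{t-1},\dots,W_J'\tilde Y_{t-m}$, and put $V=\mathbb A_m[x_tx_t']$. For any operators $B_1,\dots,B_m$, set $r_t=\tilde Y_t-\sum_i\Pi_JB_i\Pi_J\tilde Y_{t-i}$. Subtracting an admissible predictor does not change least squares residuals. Hence, when $V$ is invertible,
$$
S(J,m)=\mathbb A_m\|r_t\|^2-\big\|\mathbb A_m[W_J'r_tx_t']V^{-1/2}\big\|_{\mathcal S}^2. \tag{A.1}
$$

**Notation for the example.** In (2), we consider sequences with
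$$
a\to0,\qquad \nu:=\delta/a\to0,\qquad c=\rho a=O(\nu),\qquad \rho\in[0,1)\text{ fixed}. \tag{A.2}
$$
This covers Theorem 1 and Proposition 1. Put $B_0=bv_1v_2'$ and
$$
M_k=\frac1T\sum_{t=k+1}^TY_tY_{t-k}',\qquad G_0=\frac{M_0-I_n}\delta,\qquad G_k=\frac{M_k-BM_{k-1}}\delta\quad(k\ge1).
$$
Collect the free coordinates of these statistics, together with the mean and the boundary observations, in
$$
X_T=(G_0,\dots,G_{\bar p},\ \sqrt T\hat\mu,\ Y_1,\dots,Y_{\bar p},\ Y_{T-\bar p+1},\dots,Y_T).
$$
Define $\Xi_1=G_1$ and
$$
U=G_0-B_0G_0B_0'-G_1B_0'-B_0G_1',\qquad
\Xi_k=(G_k-G_{k-1}B_0)(I-B_0'B_0)^{-1/2}\quad(k\ge2).
$$
Let $Q$ project on the span of $v_{K+1},\dots,v_n$. Put $w_j=v_j$ for $j\le K$, and let $w_{K+1},\dots,w_n$ be the ordered left singular vectors of $QG_1Q$ in that span. Set $\Omega=(w_1,\dots,w_n)$ and $\tilde\Xi_k=\Omega'\Xi_k\Omega$. Finally, define
$$
\zeta_j=-w_j'G_1v_1\quad(j>K),\qquad
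\zeta_3=-\frac{(G_1)_{31}+\rho(G_1)_{23}}{1-\rho^2}\quad\text{if }K=3,
$$
and, for $k\ge2$,
$$
\xi_k=(G_k)_{11}+b(G_{k-1})_{21}=(\tilde\Xi_k)_{11}+b(\tilde\Xi_{k-1})_{21}.
$$

### A.2 Auxiliary Lemmas

Lemmas A.1 and A.2 concern the whole class, and Lemmas A.3 and A.4 concern the example. Lemma A.5 transfers total variation convergence through smooth maps. Their proofs are in Sections A.8–A.12.

**Lemma A.1.** *Along any sequence of models satisfying Assumption 1, for $J\le N$ and $0\le i,j\le m\le\bar p$:*

*(a) $\hat C_1-C_1$ and $\mathbb A_m[\tilde Y_{t-i}\tilde Y_{t-j}']-C_{j-i}$ are $O_P(\delta)$ in Hilbert–Schmidt norm, and $\mathbb A_m\|\tilde Y_t\|^2=\operatorname{tr}C_0+O_P(\delta)$;*

*(b) $\|V^{-1}\|=O_P(1)$.*

**Lemma A.2.** *Consider models in $\mathcal P(\lambda)$ with $\theta\to0$. Let $B_1,\dots,B_m$ be the population regression coefficients of $Y_t$ on $m$ lags, with $B_i=P_FB_iP_F$. Put $u_t=\tilde Y_t-\sum_iB_i\tilde Y_{t-i}$. Then:*

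*(a) $S(J,m)=\mathbb A_m\|u_t\|^2+O_P\big(\delta^2+\sum_i\|B_i-\Pi_JB_i\Pi_J\|_{\mathcal S}^2\big)$;*

*(b) $\|\Pi_K-P_F\|=O_P(\theta)$, and $S(J,m)-S(K,m)=O_P(\theta^2)$ for $J\ge K$;*

*(c) $S(J,m)-S(K,m)\ge\lambda/(8L^3)-O_P(\theta^2)$ for $J<K$.*

**Lemma A.3.** *Under (A.2), $X_T$ converges in total variation to a nondegenerate centered normal vector $X$. In the limit, $U,\Xi_1,\dots,\Xi_{\bar p}$ and $(Y_1,\dots,Y_{\bar p})$ are independent, with laws free of $\rho$. Each $\Xi_k$ has independent entries, of variance $1-b^2$ in the first row and $1$ elsewhere.*

By this lemma we may couple the samples with $X$ so that $P(X_T=X)\to1$. We do so, and use the same symbols for the coordinates of $X_T$ and $X$.

Conditioning on $QG_1Q$ shows that, in the limit, $\zeta_3,\dots,\zeta_n$ are independent centered normal variables. They have unit variance, except that
$$
\operatorname{Var}(\zeta_3)=\frac{1+\rho^2}{(1-\rho^2)^2}. \tag{A.3}
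$$

**Lemma A.4.** *Under (A.2), the following hold, with limits in probability.*

*(a) There is a variable $S_*=n-a^2-b^2-c^2+\delta\operatorname{tr}U+o_P(\delta)$ such that, for $J\ge2$ and all $m$,*
$$
S(J,m)=S_*+b^2\nu^2\sum_{j=J+1}^n\zeta_j^2+c^2\mathbf 1\{J=2\}+o_P(\nu^2).
$$

*(b) For $J,m\ge2$,*
$$
T\{S(J,m-1)-S(J,m)\}\to\|Y_m-B_0Y_{m-1}\|^2-n+b^2+\sum_{i,j\le J}(\tilde\Xi_m)_{ij}^2 .
$$

*(c) For $J=1$,*
$$
\frac{S(1,1)-n}{\delta}\to\operatorname{tr}G_0,\qquad
\frac{S(1,1)-S(1,2)-a^2b^2}{2ab\delta}\to\xi_2,
$$
*and $T\{S(1,m-1)-S(1,m)\}\to\|Y_m\|^2-n+\xi_m^2$ for $m\ge3$.*

The last lemma is a variant of known results on image measures; see Davydov, Lifshits and Smorodina (1998).

**Lemma A.5.** *Let $X$ have a density on $\mathbb R^d$, and let $f,f_i:\mathbb R^d\to\mathbb R^k$ be measurable. Suppose that $f$ is smooth on an open set $\mathcal U$, and that $f_i\to f$ in $C^1$ near each point of $\mathcal U$. If $s$ is the mass of the singular part of the law of $f(X)$, then*
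$$
\limsup_i d_{TV}(f_i(X),f(X))\le P(X\notin\mathcal U)+s .
$$

### A.3 Proof of Theorem 1

Here $\nu^2=1/(T\lambda_T)$ and $g_T/\nu^2\to x$, so $g_T\to0$. By Lemma A.4, $S(1,m)\to n$ and $S(J,m)\to n-b^2$ for $J\ge2$. Hence $\hat K\ge2$ with high probability.

Since $b^2/(n-b^2)=1/(4n-1)$, Lemma A.4(a) gives, jointly for $J\ge2$ and all $m$,
$$
\nu^{-2}\{\mathrm{CR}(J,m)-\mathrm{CR}(2,1)\}\to x(Jm-2)-\frac1{4n-1}\sum_{j=3}^J\zeta_j^2 .
$$
For each $J$, the limit is minimized at $m=1$. The resulting function of $J$ has an almost surely unique minimizer, and the claim follows. ∎

### A.4 Proof of Theorem 2

*(a)* Put $\bar S=NL+L^2+1$ and fix $0<c_0<(16L^3\bar SN\bar p)^{-1}$. If no $C_\alpha$ exists, there is a sequence of models and penalties with $\theta^2/g_T\to0$, $g_T\le c_0\lambda$ and error probability above $\alpha$. Along it, $\theta^2=o(\lambda)$, so $\theta\to0$ and $T\to\infty$.

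By Lemma A.1, all entries of $S$ are at most $\bar S$ with high probability. By Lemma A.2(b),
$$
S(K,m)\ge\mathbb A_m\|(I-\Pi_K)\tilde Y_t\|^2\ge L^{-2}-o_P(1). \tag{A.4}
$$
Lemma A.2 therefore gives, with high probability and for every $m$,
$$
\mathrm{CR}(J,m)-\mathrm{CR}(K,m)\ge
\begin{cases}
g_T-O_P(\theta^2)>0,&J>K,\\
\lambda/(16L^3\bar S)-N\bar pg_T>0,&J<K.
\end{cases}
$$
Thus $P(\hat K=K)\to1$, a contradiction.

*(b)* If $T\lambda_Tg_T\to0$, apply Theorem 1. If $g_T/\lambda_T\to\infty$, replace the matrix in (2) by
$$
B=b\,v_1v_1'+a\,v_2v_2',\qquad a^2=\lambda_T. \tag{A.5}
$$
This model has $K=2$ and lies in $\mathcal P(\lambda_T)$. Since $\hat\psi_1=\pm v_1+O_P(\delta)$, we have $\|B-\Pi_JB\Pi_J\|_{\mathcal S}=O_P(a)$ for all $J$. Lemma A.2(a) gives $S(1,m)-S(2,m)=O_P(\lambda_T)=o_P(g_T)$. By (A.4), $J=1$ is preferred to $J=2$ at every $m$ with high probability.

*(c)* The upper bounds follow by substitution in (a). Suppose that a lower bound fails along some $\lambda\to0$, and take $T=\max\{T^*(\lambda),\lceil\lambda^{-3/2}\rceil\}$. Then $T\lambda\to\infty$, and one of the two conditions in (b) holds. The error tends to one, although $T\ge T^*(\lambda)$. This is a contradiction. ∎

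### A.5 Proofs of Proposition 1 and Theorem 3

Let $a^2=\kappa\delta$, so that $\nu^2=\delta/\kappa$. We treat each $\rho\in[0,1)$ separately.

*Step 1: rescaling.* Define an $N\times\bar p$ array $Z_T$ as follows. Its first row consists of the left-hand sides in Lemma A.4(c). Its entries with $J,m\ge2$ are the left-hand sides in Lemma A.4(b). The remaining entries are $\{S(J,1)-n+b^2\}/\delta$ for $J\ge2$.

The map $S\mapsto Z_T$ is an affine bijection that does not depend on $\rho$. By Lemma A.4, $Z_T\to Z$ in probability, where
$$
Z_{J,1}=\operatorname{tr}U-\kappa(1+\rho^2)+\frac{b^2}\kappa\sum_{j>J}\zeta_j^2+\kappa\rho^2\mathbf 1\{J=2\},\qquad J\ge2 .
$$
The definition of $U$ also gives
$$
Z_{1,1}=\operatorname{tr}G_0=\operatorname{tr}U+b^2U_{22}+2b(G_1)_{12}.
$$
In particular, $(\operatorname{tr}U,\operatorname{tr}G_0)$ is a nondegenerate normal pair, independent of the $\zeta_j$.

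*Step 2: comparison of the limits.* The matrix $\Omega$ depends only on $G_1$ and fixes $v_1$ and $v_2$. Hence the $\tilde\Xi_m$, $m\ge2$, have the same joint law as the $\Xi_m$ and are independent of $(U,G_1,Y_1,\dots,Y_{\bar p})$. It follows that $Z$ is a function, not depending on $\rho$, of the two independent vectors
$$
\Lambda_\rho=\big(\operatorname{tr}U-\kappa\rho^2,\ \operatorname{tr}G_0,\ \kappa\rho^2+b^2\zeta_3^2/\kappa\big)
$$
and
$$
\big(\zeta_4,\dots,\zeta_n,\ (G_1)_{21},\ \tilde\Xi_2,\dots,\tilde\Xi_{\bar p},\ Y_1,\dots,Y_{\bar p}\big).
$$
The law of the second vector is free of $\rho$. Therefore
$$
d_{TV}(Z^{(0)},Z^{(\rho)})\le d_{TV}(\Lambda_0,\Lambda_\rho). \tag{A.6}
$$
Both $\Lambda_0$ and $\Lambda_\rho$ have positive densities on $\mathbb R^2\times(\kappa\rho^2,\infty)$, so the right side is less than one. By (A.3) and Scheffé's lemma, it tends to zero as $\rho\downarrow0$.

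It remains to strengthen $Z_T\to Z$ to convergence in total variation.

*Step 3: $Z$ has a density.* The differences $Z_{J-1,1}-Z_{J,1}$, $3\le J\le N$, are nonconstant affine functions of the independent variables $\zeta_J^2$. Given all $\zeta_j$, the pair $(Z_{1,1},Z_{N,1})$ is nondegenerate normal. So the first column has a density.

Now condition on all variables in Step 2 except the diagonal entries $(\tilde\Xi_m)_{JJ}$ with $m\ge2$ and $J\le N$. For $m\ge2$, the entry $Z_{J,m}$ is a nonconstant polynomial in $(\tilde\Xi_m)_{JJ}$ plus a function of the $(\tilde\Xi_m)_{jj}$ with $j<J$. This triangular map has nonzero Jacobian almost everywhere. The remaining columns thus have a conditional density.

*Step 4: analyticity.* Put $h=T^{-1/4}$, so that $B$ is a polynomial in $h$. The matrices $\hat C_1$ and $\mathbb A_m[\tilde Y_{t-i}\tilde Y_{t-j}']$ are obtained from the $M_k$ by deleting boundary products, centering and rescaling. They are therefore real-analytic functions of $(x,h)$ near $h=0$, evaluated at $x=X_T$.

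We use the following division argument. Suppose that $\varphi(x,h)$ is analytic near $(x_0,0)$, and that $h^{-k}\varphi(X,h)$ converges in probability on the event that $X$ is near $x_0$. A subsequence converges almost surely, and $X$ has a positive density. So the Taylor coefficients of $\varphi$ in $h$ of order below $k$ vanish for almost every $x$ near $x_0$, and hence identically. Thus $h^{-k}\varphi$ is analytic, and its value at $h=0$ is the limit.

Let $\mathcal U$ be the open set of full measure on which $QG_1Q$ has $n-K$ distinct positive singular values, and fix $x_0\in\mathcal U$. Simple eigenvalues of a symmetric matrix, and suitably signed unit eigenvectors, are locally analytic in the matrix. We apply this at three scales, using the limits (A.7) and (A.8) from the proof of Lemma A.4.

1. At $h=0$ we have $\hat D=b^2v_1v_1'$. So $\hat s_1^2$ and $\hat\psi_1$ are analytic near $(x_0,0)$.
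2. The matrix $h^{-2}(\hat D-\hat s_1^2\hat\psi_1\hat\psi_1')$ converges to $\kappa v_2v_2'+\kappa\rho^2v_3v_3'$. It is analytic by division, and the nonzero eigenvalues of its limit are simple. So $\hat s_j^2$ and $\hat\psi_j$ are analytic for $j\le K$.
3. The matrix $h^{-4}(\hat D-\sum_{j\le K}\hat s_j^2\hat\psi_j\hat\psi_j')$ converges to $QG_1QG_1'Q$. The same argument covers $j>K$.

For small $h>0$, these eigenvectors are in the correct order. At $h=0$, each $V$ is a covariance matrix of lagged orthonormal coordinates of the nondegenerate VAR with matrix $B_0$, so it is invertible. By (A.1), $S$ is analytic near $(x_0,0)$.

One more division shows that $Z_T=f(X_T,h)$, where $f$ is analytic near every point of $\mathcal U\times\{0\}$ and $f(X,0)=Z$ almost surely. Lemmas A.3 and A.5, together with Step 3, give $d_{TV}(Z_T,Z)\to0$. With (A.6), this proves Proposition 1.

*Proof of Theorem 3.* Sufficiency in (a) follows from Theorem 2(a). For the lower bounds, note that both models of Proposition 1 belong to $\mathcal P(\lambda_T)$ when $\sqrt T\lambda_T\le\kappa\rho^2$. They have different $K$, so every surface rule satisfies
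$$
\mathcal E_T(\bar K,\lambda_T)\ge\tfrac12\{1-d_{TV}(S^{(0)},S^{(\rho)})\}.
$$
If $\sqrt T\lambda_T\le\ell$ along a subsequence, take $\rho=1/2$ and $\kappa=4\ell$. This proves necessity in (a). If $\sqrt T\lambda_T\to0$, take $\kappa=1$, let $T\to\infty$, and then let $\rho\downarrow0$. This proves the first claim in (b). The order of $T^*(\lambda)$ follows as in Theorem 2(c). ∎

### A.6 Proof of Theorem 4

*(a)* Compare (A.5) with $a^2=\lambda$ and with $a=0$. Both models lie in $\mathcal P(\lambda)$, and they have $K=2$ and $K=1$. They differ only in one independent coordinate, which is a unit-variance AR(1) in the first and white noise in the second. Their Kullback–Leibler divergence is
$$
-\tfrac12(T-1)\log(1-\lambda)\le T\lambda\le\tfrac14 .
$$
By Pinsker's inequality, the larger error probability is at least $(1-8^{-1/2})/2>1/4$.

*(b)* As in Theorem 2(a), it suffices to prove consistency along sequences with $Tg_T\to\infty$ and $g_T\le c_0\lambda$. Then $\theta\to0$. Take $V$ for $(J,m)=(N,1)$ and put $\breve S(0)=\mathbb A_1\|\tilde Y_t\|^2$. Least squares gives
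$$
\breve S(j-1)-\breve S(j)=\Big(\frac T{T-1}\Big)^2\hat s_j^2\,\|V^{-1/2}W_N'\hat\phi_j\|^2 .
$$
For $j>K$, this is $O_P(1/T)$ by Weyl's inequality and Lemma A.1.

For $j\le K$, we have $\hat s_j\ge\sqrt\lambda/2$ with high probability. Since $\hat\phi_j=\hat C_1'\hat\psi_j/\hat s_j$ and $(I-P_F)C_1'=0$, we get $\|(I-P_F)\hat\phi_j\|=O_P(\theta)$. Lemma A.2(b) then gives $\|W_N'\hat\phi_j\|\to1$. Also $\|V\|\le L^2+o_P(1)$, so the decrement is at least $\lambda/(8L^2)$ with high probability.

The bounds $\bar S$ and (A.4) also hold for $\breve S$. The comparison with the penalty in Section A.4 completes the proof. ∎

### A.7 Proof of Remark 1

The perturbed processes satisfy Assumption 1 for $\varepsilon\le1$, and the arguments using (A.5) apply to them unchanged.

For (2), fix $T$ and condition on the $z_{j,t}$. Let $\mathcal U_T\subset\mathbb R^{nT}$ be the open set of unperturbed samples for which $\hat D$ has $n$ distinct positive eigenvalues and every $V$ is invertible. Its probability tends to one by (A.7), (A.8) and Lemma A.1. All perturbed curves lie in a fixed finite-dimensional space, so the surface is smooth in the sample and $\varepsilon$ near $\mathcal U_T\times\{0\}$. Sufficiently small $\varepsilon_T$ therefore changes it by $o_P(1/T)$, which preserves Theorem 1.

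In Proposition 1, the singular mass of the unperturbed surface is at most $d_{TV}(Z_T,Z)$. Apply Lemma A.5 as $\varepsilon\to0$, and integrate over the $z_{j,t}$ using the reverse Fatou lemma. The upper limit of the total variation distance between the perturbed and unperturbed surfaces is at most $P(\mathcal U_T^c)+d_{TV}(Z_T,Z)$. This tends to zero with $T$, so small $\varepsilon_T$ also preserves Proposition 1. ∎

### A.8 Proof of Lemma A.1

*(a)* Use the basis formed by the $\psi_l$ and the eigenfunctions of the error covariance on $H_F^\perp$. Give weight $1$ to a factor coordinate and weight $\sigma_j^2$ to the $j$th error coordinate. By Isserlis' formula and the bounded spectral densities, each entry of the sample moments has mean squared error at most $C/T$ times the product of its two weights. The same bound covers the centering terms. The weights sum to at most $N+L^2$, which gives the Hilbert–Schmidt bounds. Summing root mean squared errors along the diagonal gives the trace bound.

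*(b)* Compress $\hat C_1/\delta$ to the first $N$ error coordinates and standardize them. The resulting matrix has a law free of the model, and converges to a matrix of i.i.d. standard normal entries. Since $\sigma_N\ge1/L$, it follows that $\delta/\hat s_N=O_P(1)$.

Let $Q_s$ project on the error coordinates with $\sigma_j<s$. Their weights sum to at most $Ls$, and $Q_sC_1=0$. The entrywise bound therefore gives $E\|Q_s\hat C_1\|_{\mathcal S}^2\le Cs\delta^2$. Moreover, $\|Q_sW_N\|\le\|Q_s\hat C_1\|/\hat s_N$.

Given $\alpha>0$, we can thus fix $s\le L^{-1/2}$ such that $\|Q_sW_N\|\le1/2$ with probability at least $1-\alpha$ for large $T$. Since $C_0\ge s^2(I-Q_s)$, on this event $W_N'C_0W_N\ge(3s^2/4)I$.

By Assumption 1, the covariance of $(Y_{t-1},\dots,Y_{t-m})$ is at least $L^{-2}\operatorname{diag}(C_0,\dots,C_0)$. By (a), the least eigenvalue of $V$ on the same event is at least $3s^2/(4L^2)-O_P(\delta)$. ∎

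### A.9 Proof of Lemma A.2

*(a)* The $B_i$ are uniformly bounded by Assumption 1(a). The normal equations and Lemma A.1 give $\mathbb A_m[u_t\tilde Y_{t-i}']=O_P(\delta)$ for $1\le i\le m$. Substitute
$$
r_t=u_t+\sum_i(B_i-\Pi_JB_i\Pi_J)\tilde Y_{t-i}
$$
in (A.1), and apply the Cauchy–Schwarz inequality and Lemma A.1.

*(b)* By Weyl's inequality,
$$
\sqrt\lambda\,\|(I-\Pi_K)P_F\|\le\|(I-\Pi_K)C_1\|\le\hat s_{K+1}+\|\hat C_1-C_1\|=O_P(\delta).
$$
The two projections have equal rank, so $\|\Pi_K-P_F\|=O_P(\theta)$. For $J\ge K$, this implies $\|B_i-\Pi_JB_i\Pi_J\|_{\mathcal S}=O_P(\theta)$. Now apply (a).

*(c)* Let $\hat B_i=\Pi_J\hat B_i\Pi_J$ be the fitted coefficients, which are $O_P(1)$ by Lemma A.1. Since $J<K$, part (b) gives $\hat B_i(I-P_F)=O_P(\theta)$. Put $q^2=\sum_i\|B_i-\hat B_iP_F\|_{\mathcal S}^2$.

The sample covariance of the stacked factors is at least $I/(2L)$ with high probability. Expanding the squared residuals around $u_t$ therefore gives
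$$
S(J,m)-\mathbb A_m\|u_t\|^2\ge\frac{q^2}{4L}-O_P(\delta q+\theta^2)\ge\frac{q^2}{8L}-O_P(\theta^2).
$$
Choose a unit $f\in H_F$ with $\Pi_Jf=0$. Since $C_1=\sum_iB_iC_{1-i}$ and the stacked factor covariance has norm at most $L$,
$$
\lambda\le\|f'C_1\|^2\le L^2\sum_i\|f'B_i\|^2\le L^2q^2 .
$$
Finally, $S(K,m)=\mathbb A_m\|u_t\|^2+O_P(\theta^2)$ by the proof of (b). ∎

### A.10 Proof of Lemma A.3

Apply the martingale central limit theorem to
$$
\delta\sum_t(e_te_t'-Ee_te_t'),\qquad \delta\sum_te_t,\qquad \Big(\delta\sum_te_tY_{t-k}'\Big)_{1\le k\le\bar p}.
$$
These blocks are uncorrelated and have nondegenerate normal limits, the first on the space of symmetric matrices. By (2), they equal $U$, $(I-B_0)\sqrt T\hat\mu$ and $(G_k)_{1\le k\le\bar p}$ up to $o_P(1)$. The map $G\mapsto G-B_0GB_0'$ is invertible, so replacing $U$ by $G_0$ preserves nondegeneracy.

Delete the first and last $T^{1/4}$ summands, and truncate the moving average representation of $Y_t$ after $T^{1/8}$ terms. Since $\|B\|=1/2$, the changes are $o_P(1)$. The sums, the initial observations and the final observations then use disjoint innovations. So they are asymptotically independent, and $X_T$ has a nondegenerate normal limit.

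Under the limiting VAR, the vectors
$$
Y_{t-1},\qquad (I-B_0'B_0)^{-1/2}(Y_{t-k}-B_0'Y_{t-k+1}),\quad k\ge2, \tag{$*$}
$$
are independent standard normal, the latter being the standardized innovations of the time-reversed chain. Since $e_t$ has limiting covariance $I-b^2v_1v_1'$, the $\Xi_k$ have the stated laws.

We finish with a published fact. If each coordinate of a sequence of centered random vectors belongs to a Wiener chaos of fixed order, then convergence in law to a nondegenerate normal vector implies convergence in total variation. This follows from Theorem 4.1 of Nourdin, Nualart and Poly (2013). Its hypothesis, that the expected Malliavin determinants stay away from zero, holds because the Malliavin matrices converge to a positive definite constant (Nualart and Ortiz-Latorre, 2008).

Each coordinate of $X_T-EX_T$ lies in the first or second chaos, and $EX_T\to0$. The fact therefore applies. ∎

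### A.11 Proof of Lemma A.4

*Singular vectors.* We have $\hat C_1=B+\delta\Delta$ with $\Delta\to G_1+B_0G_0$. All rows of this limit except the first agree with those of $G_1$. By Weyl's inequality, the $\hat s_j$ differ from $b,a,c,0,\dots,0$ by $O_P(\delta)$. Wedin's (1972) theorem bounds the error of a singular vector by a constant times the perturbation divided by the singular value gap. With suitable signs, it gives
$$
\begin{aligned}
(\hat\psi_1,\hat\phi_1)&=(v_1,v_2)+O_P(\delta),\\
(\hat\psi_2,\hat\phi_2)&=(v_2,v_1)+O_P(\nu),\\
(\hat\psi_3,\hat\phi_3)&=(v_3,v_3)+O_P(\nu)\quad\text{if }K=3.
\end{aligned} \tag{A.7}
$$
Let $Q_l$ and $Q_r$ project on the left and right singular vectors with index above $K$. Both converge to $Q$, and $Q_lBQ_r=O_P(\delta^2+a\nu^2)=o_P(\delta)$. Hence
$$
\delta^{-1}Q_l\hat C_1Q_r\to QG_1Q. \tag{A.8}
$$
The limit almost surely has $n-K$ distinct positive singular values. So $\hat\psi_j\to w_j$ for all $j$, with suitable signs.

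For $j>K$, the equation $\hat\psi_j'\hat C_1v_1=\hat s_j\hat\phi_j'v_1$ reads
$$
a\,\hat\psi_j'v_2+\delta\,\hat\psi_j'\Delta v_1=O_P(\delta\nu).
$$
Thus $\hat\psi_j'v_2/\nu\to\zeta_j$.

If $K=3$, put $y=\hat\psi_3'v_2/\nu$ and $z=\hat\phi_3'v_1/\nu$. The equations $\hat\psi_3'\hat C_1v_1=\hat s_3\hat\phi_3'v_1$ and $v_2'\hat C_1\hat\phi_3=\hat s_3v_2'\hat\psi_3$ give
$$
y-\rho z=-(G_1)_{31}+o_P(1),\qquad z-\rho y=-(G_1)_{23}+o_P(1).
$$
So $y\to\zeta_3$. In both cases, for $J\ge2$,
$$
\nu^{-2}\|(I-\Pi_J)v_2\|^2\to\sum_{j>J}\zeta_j^2. \tag{A.9}
$$

*Proof of (a) and (b).* Fix $J\ge2$ and drop the subscript on $W_J$ and $\Pi_J$. Put $R=B-\Pi B\Pi$. By (A.7) and $a\nu=\delta$,
$$
R=b\,v_1v_2'(I-\Pi)+\mathbf 1\{J=2\}\,c\,v_3v_3'+O_P(\delta). \tag{A.10}
$$
Thus $R=O_P(\nu)$. Since $v_3'W=O_P(\nu)$ when $J=2$, we also have $(I-\Pi)BW=RW=O_P(\delta)$. By induction, $(I-\Pi)B^kW=O_P(\delta)$ for each fixed $k\ge0$.

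Use (A.1) with $r_t=u_t+R\tilde Y_{t-1}$, where $u_t=\tilde Y_t-B\tilde Y_{t-1}$. Centering and boundary corrections to the sample moments are $O_P(\delta^2)$, and $W'R=W'R(I-\Pi)$. Hence, for $1\le k\le m$,
$$
\begin{aligned}
\mathbb A_m[W'r_t\tilde Y_{t-k}'W]
&=\delta W'G_kW+W'R(I-\Pi)B^{k-1}W+O_P(\delta\nu)\\
&=\delta W'G_kW+o_P(\delta).
\end{aligned}
$$
The limit of $\Pi$ commutes with $B_0$ and $B_0'$. So the transformation $(*)$, restricted to the span of $w_1,\dots,w_J$, orthonormalizes the limiting regressors. The last term of (A.1) is invariant under invertible transformations of the regressors. Therefore
$$
S(J,m)=\mathbb A_m\|r_t\|^2-\delta^2\sum_{k=1}^m\sum_{i,j\le J}(\tilde\Xi_k)_{ij}^2+o_P(\delta^2). \tag{A.11}
$$

Put $S_*=\mathbb A_1\|u_t\|^2=T^{-1}\sum_t\|e_t\|^2+O_P(\delta^2)$, which has the stated expansion. Since $C_0=I_n$,
$$
\mathbb A_m\|r_t\|^2=S_*+\|R\|_{\mathcal S}^2+O_P(\delta\nu).
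$$
As $\delta=o(\nu)$, part (a) follows from (A.9)–(A.11). Part (b) follows from (A.11) and the exact identity
$$
\mathbb A_{m-1}\|r_t\|^2-\mathbb A_m\|r_t\|^2=\frac{\|r_m\|^2-\mathbb A_m\|r_t\|^2}{T-m+1}. \tag{A.12}
$$

*Proof of (c).* Put $\hat\gamma_k=\hat\psi_1'M_k\hat\psi_1$. Then $\hat\gamma_0=1+O_P(\delta)$ and $\hat\gamma_1=O_P(\delta)$. For $k\ge2$,
$$
M_k=B^2M_{k-2}+\delta(G_k+BG_{k-1}).
$$
Since $v_1'B^2=ab\,v_1'$ and $B^2=O(a)$, (A.7) gives $\hat\psi_1'(B^2-abI)=O_P(a\delta)$. It follows that
$$
\hat\gamma_k-ab\,\hat\gamma_{k-2}=\delta\xi_k+o_P(\delta). \tag{A.13}
$$

For $m=1,2$, use (A.1) with $r_t=\tilde Y_t$. Here $V=I+O_P(\delta)$, so
$$
S(1,1)=n+\delta\operatorname{tr}G_0+O_P(\delta^2),\qquad
S(1,1)-S(1,2)=\hat\gamma_2^2+O_P(\delta^2+a^2\delta).
$$
With (A.13) and $\delta=o(a)$, these give the first two limits.

For the last limit, use (A.1) with $r_t=\tilde Y_t-ab\,\Pi_1\tilde Y_{t-2}$. Since $V\to I$, (A.13) yields, for $m\ge2$,
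$$
S(1,m)=\mathbb A_m\|r_t\|^2-\hat\gamma_1^2-\delta^2\sum_{k=2}^m\xi_k^2+o_P(\delta^2).
$$
Take differences in $m$ and apply (A.12). ∎

### A.12 Proof of Lemma A.5

By Sard's theorem, the critical values of $f$ on $\mathcal U$ form a null set. The probability that $X$ is a critical point in $\mathcal U$ is therefore at most $s$.

Near a regular point, append $d-k$ of the coordinates to $f$ to obtain a diffeomorphism $\Phi$. Append the same coordinates to $f_i$ to obtain $\Phi_i$. On a sufficiently small ball, $\Phi_i$ is eventually a diffeomorphism and converges to $\Phi$ in $C^1$.

Let $q\ge0$ be continuous with compact support in that ball. By the change of variables formula, the densities of the images of $q(x)\,dx$ under $\Phi_i$ converge pointwise to the density of its image under $\Phi$. They have equal mass, so Scheffé's lemma gives convergence in total variation. The same holds after projection on the first $k$ coordinates.

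The density of $X$, restricted to the regular points, can be approximated in $L^1$ by finite sums of such functions $q$. The remaining mass is at most $P(X\notin\mathcal U)+s$. ∎
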